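# Monotone Single-Index Bandits with Distinct Indices: Adaptivity without Self-Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric contextual bandits cannot in general adapt to unknown smoothness. Ma and Cai extended this impossibility to single-index rewards and recovered adaptivity under self-similarity. We show that distinct arm-specific indices can take the place of self-similarity. We assume that the links are increasing and bi-Lipschitz and that each arm is optimal with non-negligible probability. The design must either have no hard edges, as for Gaussian contexts, or have bounded density and support and a learnable margin area.

If the smallest singular value $\theta$ of the matrix of indices is bounded below, a single policy running in nearly linear time has regret $\widetilde O(n^{1/(2\beta+1)}+d)$ for every smoothness $\beta\ge1$. No margin condition is needed, and the rate is minimax for two arms. For two arms whose links satisfy a margin condition with exponent one, we determine the price of adaptation at every angle. Among policies that are rate-optimal for Lipschitz links, the best regret for $\beta$-smooth links is, up to logarithmic factors,
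$$n^{\frac1{2\beta+1}}+d+\min\{\theta^{-1},n^{1/3}\}.$$
In fixed dimension, adaptation to $\beta>1$ is therefore free when the angle between the indices exceeds the bandwidth $n^{-1/(2\beta+1)}$, and impossible when it is polynomially smaller.

## 1. Introduction

A bandit policy learns about an arm only by pulling it. In a nonparametric problem, the informative pulls are at contexts where two arms are nearly tied, and some of these pulls are mistakes. How many are needed depends on the smoothness of the rewards. A policy tuned to smooth rewards stops exploring early and can overlook a narrow region where a discarded arm is best. For this reason adaptation to smoothness, which is routine in regression, generally fails for bandits [11, 19].

Ma and Cai [20] studied this question for single-index rewards. At each time $t\le n$, the decision maker sees an i.i.d. context $X_t\in\mathbb R^d$, pulls an arm $\pi_t\in[K]$, and observes the reward of that arm. Arm $k$ has mean reward
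$$g_k(x)=f_k(v_k^\top x),$$
with unknown link $f_k$ and unknown index $v_k$. The regret is
$$\mathsf{Reg}(\pi)=\mathbb E\sum_{t=1}^n\Big(\max_k g_k(X_t)-g_{\pi_t}(X_t)\Big).$$
For known smoothness $\beta\ge1$ and margin exponent one, they obtain the minimax rate $n^{1/(2\beta+1)}+d$ over a structured class. They also show that no policy attains it for both $\beta=1$ and $\beta=2$. Their remedy is self-similarity, which requires the links to be exactly as rough as $\beta$ allows at every small scale.

The impossibility comes from instances in which all arms share one index, whereas the model allows each arm its own. This freedom changes the problem. The reward of arm $k$ is constant on hyperplanes orthogonal to $v_k$. If the indices are linearly independent, a nearly tied context can be slid within such a hyperplane so that every rival arm gets worse. After a short slide, arm $k$ is the clear winner and its mean reward is unchanged. The information needed at a difficult context is thus available at easy contexts, where collecting it costs nothing.

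### 1.1. Main contribution

Let $\theta$ be the smallest singular value of the matrix of unit-norm indices. For two arms it is comparable to the angle between the two index lines. We prove three results.

- *Adaptivity without self-similarity.* If $\theta$ is bounded below, our policy has regret $\widetilde O(n^{1/(2\beta+1)}+d)$ simultaneously for all $\beta\ge1$ (Theorem 5.1). It is told neither $\beta$ nor $\theta$. It randomizes in only $\widetilde O(d)$ rounds on average and uses $\widetilde O(nd)$ arithmetic operations. For Gaussian designs, no assumption on the decision regions is then needed.

- *The exact price of adaptation.* For two arms under a margin condition with exponent one, adaptation costs an additive $\min\{\theta^{-1},n^{1/3}\}$, up to logarithmic factors (Corollary 6.2). The impossibility phenomenon of [11, 20] is the endpoint $\theta=0$ of this formula.

- *Necessity of the structure.* The adaptive guarantee fails if we drop the lower bound on the slopes, drop the condition on the design, or weaken linear independence to pairwise distinctness (Proposition 6.3).

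All upper bounds require Assumptions 2.1–2.3. Our class and that of [20] are not nested. We admit Gaussian designs, which [20] excludes, while [20] admits $\beta<1$ and some non-monotone mean links. Our matching lower bounds concern two arms, and we have not optimized the logarithmic factors.

### 1.2. Related literature

Minimax rates for nonparametric bandits with known smoothness were established in [14, 21, 22]. Gur, Momeni and Wager [11] proved that adaptation fails in general and succeeds under self-similarity. The closest work is [20], whose Theorems 6.1 and 6.6 are the single-index versions of these two results. Our lower bound for adaptation uses their hidden-bump argument and tracks its dependence on the angle. General reductions to regression [10] give regret bounds of order at least $\sqrt n$, whereas the nonparametric term above is at most $n^{1/3}$.

*Single-index bandits.* Kang et al. [16] and Dey, Bhore and Ghosh [7] study unknown links with a common index. Arya, Bhattacharjee and Sriperumbudur [1] develop kernel estimation and inference. Arya and Ong [2] allow two different indices with a common link, so that the decision boundary is a hyperplane. Here the links differ too, and the boundary is itself nonparametric.

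*Free exploration.* In parametric bandits, diverse contexts can make greedy play effective [4, 12, 17, 18] and can help with model selection [9]. In those models, data from one region determine the reward everywhere. An unknown link permits no such extrapolation, and our substitute is Proposition 4.1. The sliding argument behind it is a quantitative relative of the exclusion restrictions that identify the Roy model in econometrics [13].

### 1.3. Organization

Section 2 states the model. Section 3 treats index estimation, and Section 4 presents the policy. Section 5 gives the regret bounds, and Section 6 determines the price of adaptation. Section 7 lists open questions. Proofs are in Appendix A.

### 1.4. Notation

The symbol $\lfloor\beta\rfloor$ denotes the largest integer strictly below $\beta$, and $\|\cdot\|$ is the Euclidean norm. The advantage of arm $k$ is
$$\Delta_k(x)=g_k(x)-\max_{l\ne k}g_l(x).$$
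Constants $c,C$ may depend on $K$, $\beta$ and the constants in the assumptions. They do not depend on $n$ or $\theta$, nor on $d$ except under Assumption 2.3(b).

The policy has one parameter $R\in[10\log n,n]$, which is polylogarithmic in all our examples. We write $a\preceq b$ if $a\le CR^{C_0}b$ for an absolute constant $C_0$. Throughout, $K\ge2$ is fixed and $2\le d\le n$.

## 2. Single-Index Bandits with Arm-Specific Indices

The rewards are $Y^{(k)}=f_k(v_k^\top X)+\xi^{(k)}$ with $\|v_k\|=1$. Given $X$, the noise $\xi^{(k)}$ is centered and sub-Gaussian with a fixed constant. With $V=[v_1,\dots,v_K]$, define
$$\theta=\sigma_{\min}(V)=\min_{\|b\|=1}\|Vb\|,\qquad \bar\theta=\max\{\theta,n^{-1/3}\}.$$
For two arms, $\theta^2=1-|v_1^\top v_2|$.

**Assumption 2.1 (Links).** For constants $0<c_f\le L$ and some $\beta\ge1$, each link satisfies $|f_k(0)|\le L$ and
$$c_f(u-u')\le f_k(u)-f_k(u')\le L(u-u')\qquad\text{for }u\ge u'.$$
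Its derivative of order $\lfloor\beta\rfloor$ is Hölder with exponent $\beta-\lfloor\beta\rfloor$ and constant $L$.

Only the values of $f_k$ on the range of the index affect an instance, so Bernoulli rewards with a bounded design are included. For such rewards, the lower slope bound corresponds to the nondegeneracy condition of [20].

**Assumption 2.2 (Tails and relevance).** The projections $e^\top X$, $\|e\|=1$, are sub-Gaussian with a fixed constant. For some $p>0$, every arm has $\mathbb P(\Delta_k(X)\ge0)\ge p$.

**Assumption 2.3 (Design).** One of the following holds.

(a) *No hard edges.* For every Borel set $S$ and every $\|a\|\le1/R$,
$$\mathbb P(X\in S)\le2\,\mathbb P(X+a\in S)+n^{-4}.$$

(b) *Learnable margin area.* The dimension is fixed, and $X$ has bounded support and a bounded density. There are $\delta_1,\mu>0$ such that, for all $k$ and $n^{-1/3}\le\delta\le\delta_1$, the density of $v_k^\top X$ given $\Delta_k(X)\ge-\delta$ is at least $\mu$ on its support.

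The density floor in (b) is part of Assumption 4.1.2 of [20]. Condition (a) does not involve the rewards. It holds for large $n$, with $R=10\log n$, whenever $X=X^\circ+\sigma Z$ with $Z\sim\mathcal N(0,I_d)$ independent of $X^\circ$ and $\sigma>0$ fixed. Indeed, given $X^\circ$, the likelihood ratio of the shift exceeds $2$ with probability at most $e^{-c\sigma^2R^2}$. This covers well-conditioned Gaussian designs in any dimension and Gaussian perturbations of arbitrary sub-Gaussian designs.

The last assumption is optional. It matters only when $\theta$ is small.

**Assumption 2.4 (Margin condition on the links).** There are two arms, and for some $\alpha\in(0,1]$,
$$\mathsf{Leb}\{u:|f_1(u)-f_2(u)|\le\delta\}\le C_\alpha\delta^\alpha\qquad\text{for }0<\delta\le1.$$

This is the usual margin condition for a common index, with Lebesgue measure in place of the law of the index. A transversal crossing of the links corresponds to $\alpha=1$. We write $\alpha=0$ when the assumption is not imposed, and then $K$ is arbitrary.

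**Definition 2.5 (Bandit class).** The class $\mathcal P_\alpha(\beta,\theta)$ consists of the instances that have $\sigma_{\min}(V)\ge\theta$ and satisfy Assumptions 2.1–2.3, together with Assumption 2.4 if $\alpha>0$.

## 3. Index Estimation from Selected Samples

The contexts at which an arm is pulled are chosen by the policy. We therefore need an index estimator that tolerates arbitrary selection and does not use $\beta$. Ours is a binned score iteration, related to those of [3, 15]. In this section we drop the subscript $k$.

Suppose that $T\le n$ i.i.d. contexts are drawn and that rewards are observed for $i\in\mathcal S\subseteq[T]$. Put $b=\sqrt{d/T}$. For a unit vector $w$, group the points of $\mathcal S$ by the bin $[jb,(j+1)b)$ containing $w^\top X_i$. Let $\bar X_i$ be the mean context in the group of $i$, and set
$$G(w)=(I-ww^\top)\,\frac1T\sum_{i\in\mathcal S}Y_i(X_i-\bar X_i).$$

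> **Algorithm 1 (Index estimation).** Start from any unit vector $w$ and repeat the following at most $R^8$ times. If $\|G(w)\|\le R^4b$, stop. Otherwise replace $w$ by the normalization of $w+R^{-3}G(w)$. Return the final vector $\widehat v$.

**Theorem 3.1 (Index error).** Let Assumptions 2.1–2.3 hold and fix $p_0>0$. Suppose that, given the contexts and $\mathcal S$, the noise terms are independent, centered and sub-Gaussian. For large $n$,
$$\mathbb P\Big(|\mathcal S|\ge p_0T\ \text{ and }\ \min_{\pm}\|\widehat v\pm v\|>R^7\sqrt{d/T}\Big)\le n^{-4}.$$

## 4. Single-Index Bandits with Little Exploration

### 4.1. Difficult contexts are covered by easy ones

The following inequality is the main idea of the paper.

**Proposition 4.1 (Overlap).** Let Assumptions 2.1–2.3 hold, let $\theta\ge R^2n^{-1/3}$, and put $\delta_0=\theta/R^2$ and $U_k=v_k^\top X$. For large $n$, all $l\ne k$ and all Borel $\psi:\mathbb R\to[0,M]$,
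$$\mathbb E\big[\psi(U_k)\,\mathbb I\{\Delta_k\ge-\delta_0,\ |g_k-g_l|\le\psi(U_k)\}\big]\le\frac{CR}{\theta}\,\mathbb E\big[\psi(U_k)^2\,\mathbb I\{\Delta_k>\delta_0\}\big]+Mn^{-4},$$
where $\Delta_k,g_k,g_l$ are evaluated at $X$.

Think of $\psi$ as the error of an estimate of $f_k$. The left side is the regret that this error can cause near a tie. The right side is its mean square on contexts where arm $k$ wins by more than $\delta_0$. No smoothness of $\psi$ is required. A policy therefore needs confidence bounds only down to the resolution $\delta_0$, and the Lipschitz property supplies them. Below that resolution it can follow an adaptive regression method.

### 4.2. The policy

The regression method uses two standard results on prediction with squared loss, for at most $n$ outcomes in $[-B,B]$ [5, Theorem 11.8 and Section 3.3].

- With features in $[0,1]^D$, the Vovk–Azoury–Warmuth forecaster loses at most $\|a\|^2+B^2D\log(1+n)$ more than any linear predictor $a$.
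- Exponential weighting of $J$ forecasts in $[-B,B]$, at rate $1/(8B^2)$, loses at most $8B^2\log J$ more than the best of them.

The *forecaster* for an interval of length $\tau\le1$ is defined as follows. For each $0\le j\le\log_2n$, split the interval into $2^j$ equal pieces. On each piece run the Vovk–Azoury–Warmuth forecaster with features $1,z,\dots,z^{\lceil\log n\rceil}$, where $z$ is the distance to the left end of the piece. Clip the forecasts at $B=R^2$, and combine the values of $j$ by exponential weighting.

> **Algorithm 2 (Coarse elimination with greedy refinement).** Epoch $m=1,2,\dots$ consists of $2^m$ pairs of rounds.
>
> *At the start of epoch $m$.* Compute $\widehat v_k$ by Algorithm 1 from the first rounds of the pairs in epoch $m-1$. For $m=1$, use any unit vectors. Set
> $$\eta=R^7\sqrt{d/2^{m-1}},\qquad\zeta=2R^2\eta,\qquad\tau=\sigma_{\min}(\widehat V)/R^4,\qquad\delta_*=\max\{\zeta,\tau\}.$$
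> Call the epoch *resolved* if $\zeta\le\tau$. The *levels* are $\delta_*,2\delta_*,4\delta_*,\dots$, up to $2(R+\delta_*)$. The *cells* of level $\delta$ are the intervals $[i\delta,(i+1)\delta)$. Erase all records. In a resolved epoch, give each arm a new forecaster on each cell of level $\tau$.
>
> *In each round.*
> 1. Put $\widehat U_k=\widehat v_k^\top X_t+R\eta Z_k$, with fresh independent standard Laplace variables $Z_k$.
> 2. Let $\delta_k$ be the smallest level $\delta$ at which the cell containing $\widehat U_k$ holds at least $\lceil\delta^{-2}\rceil$ records of arm $k$. The interval of arm $k$ is centered at the mean reward of the first $\lceil\delta_k^{-2}\rceil$ of these records and has half-width $R\delta_k$. If no level qualifies, put $\delta_k=\infty$ and use the interval $\mathbb R$.
> 3. An arm is *active* if its upper endpoint is at least every lower endpoint.
> 4. If the epoch is resolved and every active arm has $\delta_k=\tau$, the round is *greedy*: pull the active arm with the largest forecast $\widehat f_k(\widehat U_k)$. Otherwise pull an active arm uniformly at random.
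> 5. In the second round of a pair only, record $(\widehat U_k,Y_t)$ for the pulled arm $k$ and pass it to the forecaster of its cell.

The elimination step follows [21], but it stops at a resolution set by the angle. The Laplace perturbation, borrowed from differential privacy [8], lets us exchange the estimated and true indices inside expectations of discontinuous forecasts.

## 5. Optimal Rates for the Regret

### 5.1. Regret upper bound

**Theorem 5.1 (Upper bound).** Algorithm 2, denoted $\widehat\pi$, satisfies, for every $\beta\ge1$, $\alpha\in[0,1]$ and $\theta\in[0,1]$,
$$\sup_{\mathcal P_\alpha(\beta,\theta)}\mathsf{Reg}(\widehat\pi)\ \preceq\ \bar\theta^{\,\alpha-1}\Big(n^{\frac1{2\beta+1}}+d+\bar\theta^{-1}\Big).$$
If $\theta\ge R^2n^{-1/3}$, the expected number of rounds in which it draws at random among several arms is $\preceq\theta^{\alpha-2}(d+\theta^{-1})$.

The policy depends on none of $\alpha,\beta,\theta$ or the constants of the class. It uses $\preceq nd$ arithmetic operations, since each iteration of Algorithm 1 is one pass over the data.

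For $\theta$ bounded below, the case $\alpha=0$ already gives $n^{1/(2\beta+1)}+d$. This is the rate of [20] for known $\beta$ and margin exponent one. Under Assumption 2.3(b), the theorem says that linearly independent indices can replace self-similarity in a setting like theirs.

**Remark 1 (Gaussian designs).** If $X=X^\circ+\sigma Z$ as in Section 2 and $\theta$ is bounded below, a constant $p>0$ exists automatically; see Section A.1. The theorem then assumes nothing about the decision regions.

### 5.2. Regret lower bound

Theorems 5.2 and 6.1 and Corollary 6.2 use $K=2$, $X\sim\mathcal N(0,I_d)$ and standard Gaussian noise. In these results $n$ is large, $\theta\le1/2$, and the class constants admit such instances. It suffices that $c_f\le1/2$, $L\ge4$, $p\le1/4$, $C_\alpha\ge16$, and that the sub-Gaussian constants allow a standard Gaussian.

**Theorem 5.2 (Lower bound for known smoothness).** Let $\beta\ge1$. Suppose that $\alpha=1$, or that $\alpha=0$ and $\theta\ge\max\{n^{-\beta/(2\beta+1)},\sqrt{d/n}\}$. Then
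$$\inf_\pi\sup_{\mathcal P_\alpha(\beta,\theta)}\mathsf{Reg}(\pi)\ge c\,\theta^{\alpha-1}\Big(n^{\frac1{2\beta+1}}+d\Big),$$
where $\theta^0=1$.

In this range, Theorem 5.1 matches the rate for known $\beta$ whenever $\theta^{-1}\le n^{1/(2\beta+1)}+d$.

## 6. Adaptation to Unknown Smoothness

### 6.1. The price of a small angle

The third term in Theorem 5.1 is the cost of elimination down to resolution $\theta$. A policy that saves this cost on linear instances pays for it on Lipschitz ones.

**Theorem 6.1.** Let $\alpha\in\{0,1\}$ and
$$1\le\varrho\le c\min\big\{(\theta\sqrt{\log n})^{-1},\,n^{1/3}\big\}^{2-\alpha}.$$
If a policy $\pi$ has regret at most $\varrho$ on every instance of $\mathcal P_\alpha(1,\theta)$ with linear links, then
$$\sup_{\mathcal P_\alpha(1,\theta)}\mathsf{Reg}(\pi)\ge c\,n\varrho^{-2/(2-\alpha)}.$$

**Corollary 6.2 (Exact price of adaptation).** Put $r(\beta)=n^{1/(2\beta+1)}+d+\min\{\theta^{-1},n^{1/3}\}$. Algorithm 2 has regret $\preceq r(\beta)$ on $\mathcal P_1(\beta,\theta)$ for every $\beta\ge1$. Conversely, suppose that a policy $\pi$ has regret at most $A(n^{1/3}+d)$ on $\mathcal P_1(1,\theta)$, where $A\ge1$. Then for every $\beta\ge1$,
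$$\sup_{\mathcal P_1(\beta,\theta)}\mathsf{Reg}(\pi)\ge c\,(A\log n)^{-1/2}\,r(\beta).$$

For example, fix $d$ and $\bar\beta>1$, let $R$ be polylogarithmic, and let $\theta=n^{-a}$ with $a>0$. Some policy has regret at most $n^{1/(2\beta+1)+o(1)}$ on $\mathcal P_1(\beta,\theta)$ for all $\beta\in[1,\bar\beta]$ if and only if
$$a\le\frac1{2\bar\beta+1}.$$

### 6.2. The structural conditions are needed

**Proposition 6.3.** For suitable class constants and large $n$, the following hold in dimension $d=2$.

(i) Drop the lower slope bound, so that links may be flat or non-monotone. Even with a Gaussian design and orthogonal indices, regret at most $\varrho\in[1,cn^{1/3}]$ on linear instances forces regret at least $cn/\varrho^2$ on a Lipschitz instance.

(ii) Drop Assumption 2.3. The minimax regret is at least $cn^{1/3}$ for every known $\beta$, even with orthogonal indices and a design uniform on a parallelogram.

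(iii) Replace linear independence by a fixed lower bound on the pairwise angles. The minimax regret is at least $cn^{1/3}$ for every known $\beta$, with three arms and a Gaussian design.

## 7. Discussion

*Open problems.* We do not know the optimal dependence on $\theta$ for $0<\alpha<1$ or for more than two arms. Links with $\beta<1$ need a different treatment of the index error. The sliding argument uses only a direction along which one reward is constant and its rivals decrease, so multiple-index rewards are a natural next case. Finally, the powers of $R$ in our algorithms were chosen to shorten the proofs. We have not studied practical calibration or numerical performance.

## Appendix A. Proofs

In the upper bounds we take $n$ so large that $R$ exceeds any fixed constant. Smaller $n$ are covered by enlarging $C$, because the regret is always at most $Cn$.

### A.1. Geometry and the proof of Proposition 4.1

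*Anti-concentration.* Suppose that every line parallel to a unit vector $e$ meets $S$ in a set of length at most $\ell$. Then
$$\mathbb P(X\in S)\le R\ell+n^{-4}.\tag{1}$$
Under Assumption 2.3(a), take $a=te$ and average over $t\in[-1/R,1/R]$. Under (b), use Fubini's theorem.

*The sliding direction.* Let $\theta>0$. The system $v_k^\top a=0$, $v_l^\top a=-1$ for $l\ne k$, has a solution with $\|a\|\le\sqrt K/\theta$. Put $\omega_k=a/\|a\|$. Along any line in direction $\omega_k$,
$$v_k^\top x\text{ is constant, while }\Delta_k\text{ and each }g_k-g_l\text{ increase at rate at least }c_f\theta/\sqrt K.\tag{2}$$
By (1) and (2), $\mathbb P(0\le\Delta_k\le\delta_0)\le C/R$ for $\delta_0=\theta/R^2$. Hence
$$\mathbb P(\Delta_k>\delta_0)\ge3p/4.\tag{3}$$

To verify Remark 1, choose $C$ with $\mathbb P(\Delta_k\ge-C)\ge1/2$. By (2), a shift of length $t=C\sqrt K/(c_f\theta)$ carries this event into $\{\Delta_k\ge0\}$. The Gaussian likelihood ratio of the shift has second moment $e^{t^2/\sigma^2}$. Cauchy–Schwarz therefore gives $\mathbb P(\Delta_k\ge0)\ge e^{-t^2/\sigma^2}/4$.

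*Proof of Proposition 4.1.* Let $H(x)$ be the integrand on the left side.

Under (a), integrating over the level sets of $H$ gives
$$\mathbb EH(X)\le2\,\mathbb EH(X-t\omega_k)+Mn^{-4}\qquad\text{for }t\in[1/(2R),1/R].$$
If $H(x-t\omega_k)>0$ for such a $t$, then (2) gives $\Delta_k(x)\ge-\delta_0+c\theta/R>\delta_0$. Also by (2), for fixed $x$ the set of $t$ with $H(x-t\omega_k)>0$ has length at most $C\psi(v_k^\top x)/\theta$. On this set, $H(x-t\omega_k)=\psi(v_k^\top x)$. Averaging over $t$ proves the claim.

Under (b), let $\mu_-$ and $\mu_+$ be the sub-probability densities of $U_k$ on $\{\Delta_k\ge-\delta_0\}$ and on $\{\Delta_k>\delta_0\}$. Integrate the density of $X$ over the hyperplane $v_k^\top x=u$, first along $\omega_k$. By (2),
$$\mu_-(u)-\mu_+(u)\le\frac{C\delta_0}{\theta}=\frac{C}{R^2},\qquad\mathbb EH(X)\le\frac C\theta\int_{\{\mu_->0\}}\psi(u)^2\,du.$$
Since $n^{-1/3}\le\delta_0\le\delta_1$, we have $\mu_-\ge p\mu$ almost everywhere on $\{\mu_->0\}$. Thus $\mu_+\ge p\mu/2$ there, which proves the claim. ∎

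### A.2. Proof of Theorem 3.1

The claim is trivial if $R^7b\ge2$, so assume $T\ge R^{14}d/4$. For a given $w$, define the within-group covariance and its seminorm by
$$\langle A,B\rangle_w=\frac1T\sum_{i\in\mathcal S}(A_i-\bar A_i)(B_i-\bar B_i),\qquad|A|_w=\langle A,A\rangle_w^{1/2}.$$

*Step 1: uniform bounds.* We show that, outside an event of probability $n^{-4}$, the condition $|\mathcal S|\ge p_0T$ implies, for all unit $w$ and $e$,
$$|e^\top X|_w\le C,\qquad|e^\top X|_w\ge c/R\ \text{ if }e\perp w,\qquad|\langle\xi,e^\top X\rangle_w|\le C\sqrt R\,b.\tag{4}$$

With probability $1-O(n^{-5})$, all contexts lie in the ball of radius $R\sqrt d$, and $T^{-1}\sum_iX_iX_i^\top$ has operator norm at most $C$. The latter is the standard bound for at least $d+C\log n$ sub-Gaussian vectors [24]. This gives the first inequality.

Only $O(R\sqrt T)$ bins are needed for points of this ball. The assignment of $T$ such points to bins is determined by the position of $w$ relative to $O(RT^{3/2})$ hyperplanes. There are therefore at most $n^{Cd}$ assignments.

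Condition on the contexts and $\mathcal S$. For a fixed assignment and a fixed $e$, the variable $\langle\xi,e^\top X\rangle_w$ is sub-Gaussian with variance proxy $C/T$. A union bound over the assignments and a $1/2$-net of the sphere gives the bound $C\sqrt{d\log n/T}$. This proves the third inequality.

For the second, take $e\perp w$ and real numbers $(a_j)$, and let $j(x)$ be the bin of $w^\top x$. Consider
$$S=\{x:\|x\|\le R\sqrt d,\ |e^\top x-a_{j(x)}|\le p_0/(16R)\}.$$
A line parallel to $e$ stays in one bin, so (1) gives $\mathbb P(X\in S)\le p_0/4$. Given the assignment of $T$ points, their membership in $S$ is determined by $2T$ linear inequalities in $(e,(a_j))$. The growth function $\Pi$ of this family of sets thus satisfies
$$\log\Pi(T)\le C(d+R\sqrt T)\log n=o(T).$$
The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation larger than $\varepsilon$ by $8\Pi(T)e^{-T\varepsilon^2/32}$ [6, Theorem 12.5]. Hence, with probability $1-e^{-cT}$, every such $S$ contains at most $p_0T/2$ contexts. Take $a_j$ to be the mean of $e^\top X_i$ in group $j$. At least $p_0T/2$ points of $\mathcal S$ lie outside $S$, which gives the second inequality.

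*Step 2: the iteration.* Write $v=\chi w+se$ with $e\perp w$ a unit vector and $s=\sqrt{1-\chi^2}$. Put $u_i=v^\top X_i$ and $z_i=e^\top X_i$. Then $|u-sz|_w\le b$. Expressing each within-group covariance through pairwise differences gives
$$\langle f(u),u\rangle_w\ge c_f|u|_w^2,\qquad|f(u)|_w\le L|u|_w.$$
Together with (4), this yields
$$\|G(w)\|\le C(s+\sqrt R\,b),\qquad v^\top G(w)=s\langle Y,z\rangle_w\ge c_f|u|_w^2-Lb|u|_w-Cs\sqrt R\,b.$$

If $s<R^3b$, then $\|G(w)\|\le R^4b$ and the algorithm stops. If $s\ge R^3b$, then $|u|_w\ge cs/R$, and so
$$v^\top G(w)\ge cs^2/R^2,\qquad cs/R^2\le\|G(w)\|\le Cs.$$
The middle inequality uses $v^\top G(w)\le s\|G(w)\|$. Whenever the stopping condition holds, we therefore have $s\le CR^6b$, and the error up to sign is at most $\sqrt2\,s\le R^7b$.

It remains to show that the stopping condition is reached. If it fails, then $s\ge R^3b\ge n^{-1/2}$. Since $G(w)\perp w$, the next iterate satisfies
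$$\chi'\ge\chi+R^{-3}v^\top G(w)-\tfrac12R^{-6}\|G(w)\|^2\ge\chi+R^{-6}(1-\chi^2).$$
While $\chi\le0$, the quantity $1+\chi$ is multiplied by at least $1+R^{-6}$ at each step. Afterwards, $1-\chi$ is multiplied by at most $1-R^{-6}$. Both quantities are at least $1/(2n)$ before stopping. The algorithm thus stops within $CR^6\log n\le R^8$ steps. ∎

### A.3. Proof of Theorem 5.1

The bounds decrease in $\theta$, so let $\theta$ be the actual value of $\sigma_{\min}(V)$, and put $N=\bar\theta^{\,\alpha-1}\ge1$. Changing the sign of $\widehat v_k$ only reflects its cells and forecasts, so we take the sign closer to $v_k$.

The two rounds of a pair use the same decision rule and have the same expected regret. There are $O(\log n)$ epochs. It therefore suffices to bound the contribution of the second rounds of one epoch.

*Step 1: a good event.* Let $\mathcal X_R$ be the set of $x$ with $|a^\top x|\le R\|a\|$ for all $a$ of the form $v_k$ or $v_j\pm v_k$. Call a round *typical* if $X_t\in\mathcal X_R$ and, for all $k$,
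$$|(\widehat v_k-v_k)^\top X_t|\le R\|\widehat v_k-v_k\|,\qquad|Z_k|\le R.$$
Given the past, a round is atypical with probability $O(n^{-10})$. Let $\mathcal G_t$ be the event, determined before round $t$, that:

- every index estimate computed so far has error at most the $\eta$ of its epoch;
- every earlier round was typical and had $|Y|\le R^2$;
- in each cell of level $\delta$ with enough records of an arm, the first $\lceil\delta^{-2}\rceil$ noise terms average at most $R\delta/2$ in absolute value.

Consider a typical round on $\mathcal G_t$. Then $|\widehat U_k-v_k^\top X_t|\le\zeta$. A cell mean of level $\delta$ has bias at most $3L\delta$, so every interval contains the mean reward of its arm. Every optimal arm is thus active. If at least two arms are active and $\delta$ is the largest of their levels, then
$$|\Delta_k(X_t)|\le4R\delta\quad\text{for every active arm }k.\tag{5}$$

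Weyl's inequality gives $|\sigma_{\min}(\widehat V)-\theta|\le\sqrt K\eta$, and hence $\delta_*\ge\theta/R^5$. In a resolved epoch it also gives $\theta/2\le\sigma_{\min}(\widehat V)\le2\theta$, so that $4R\tau\le\delta_0=\theta/R^2$. By (5), an arm with $\Delta_k(X_t)>\delta_0$ is the only active arm in a greedy round. Therefore
$$\text{arm }k\text{ is pulled with probability at least }1/K\text{ whenever }\Delta_k(X_t)>\delta_0.\tag{6}$$
In an unresolved epoch, the same holds whenever $\Delta_k(X_t)\ge0$.

We now bound the probability of a first failure of $\mathcal G_t$. For each of the polynomially many relevant cells, the martingale sub-Gaussian inequality bounds the failure of the noise condition by $2e^{-cR^2}$. Atypical rounds and large rewards have total probability $O(n^{-9})$.

By (3), (6) and Assumption 2.2, on $\mathcal G_t$ each arm is pulled with conditional probability at least $p/(2K)$. Consider a completed epoch with $T$ pairs, where $T\ge R^{14}/4$, since otherwise the next index bound is trivial. Unless a failure has already occurred, Azuma's inequality shows that each arm receives at least $pT/(4K)$ first rounds, except with probability $e^{-cT}$.

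First-round rewards are not used within their epoch. Conditionally on the earlier epochs, all contexts, the second-round rewards and the policy's randomization, their noise terms are therefore independent and centered. Theorem 3.1 applies.

Altogether, all $\mathcal G_t$ hold and all rounds are typical with probability at least $1-n^{-3}$. The regret of a round has bounded second moment, so the complementary event contributes $O(1)$ by Cauchy–Schwarz. Below we count regret only in typical rounds on $\mathcal G_t$ with at least two active arms. Each costs at most $\min\{4R\delta,R^2\}$, with $\delta$ as in (5).

*Step 2: nearly tied index values.* Define
$$\mathcal I_k(\delta)=\{v_k^\top x:x\in\mathcal X_R,\ |\Delta_k(x)|\le4R\delta\}.$$
We claim that, for $\delta\ge\bar\theta/R^5$,
$$\mathcal I_k(\delta)\text{ is covered by }\preceq N\text{ intervals of length }\delta,\qquad\mathbb P\big(v_k^\top X\in\mathcal I_k(\delta)\big)\preceq N\delta.\tag{7}$$
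The second statement follows from the first and (1). If $\alpha=0$ or $R^7\delta>1$, the first follows from $\mathcal I_k(\delta)\subseteq[-R,R]$.

Otherwise $K=2$. If $v_1^\top v_2\ge0$, then $\|v_1-v_2\|=\sqrt2\,\theta$. Every $u$ within $\delta$ of $\mathcal I_k(\delta)$ then satisfies
$$|f_1(u)-f_2(u)|\le4R\delta+\sqrt2LR\theta+2L\delta\le R^7\delta.$$
By Assumption 2.4, this neighborhood has length $\preceq\delta^\alpha$. The covering number is thus $\preceq\delta^{\alpha-1}\preceq N$. If $v_1^\top v_2<0$, argue in the same way with $v_1+v_2$ and the function $f_k(u)-f_l(-u)$, $l\ne k$, whose slope is at least $2c_f$.

Suppose for the moment that $\theta<R^2n^{-1/3}$. By (5) and (7), the rounds with $\delta\le n^{-1/3}$ cost in total $\preceq Nn^{1/3}\preceq N/\bar\theta$. They include all greedy rounds, because $\tau\le2\theta/R^4$.

Thus two kinds of rounds remain: non-greedy rounds with $\delta\ge\bar\theta/R^5$, and greedy rounds when $\theta\ge R^2n^{-1/3}$.

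*Step 3: non-greedy rounds.* Charge each such round to an active arm $k$ with the largest level $\delta$. That arm is pulled with probability at least $1/K$.

If $\delta_*<\delta<\infty$, the cell of level $\delta/2$ containing $\widehat U_k$ has fewer than $\lceil4\delta^{-2}\rceil$ records of arm $k$, and a pull adds one. This cell lies within $\zeta\le\delta$ of $\mathcal I_k(\delta)$, so by (7) there are $\preceq N$ possible cells. The expected number of charged rounds is $\preceq N(1+\delta^{-2})$, and their regret is $\preceq N(1+\delta^{-1})$. Summing over the $O(\log n)$ levels gives $\preceq N/\bar\theta^2$ rounds and regret $\preceq N/\bar\theta$.

If $\delta=\infty$, each arm has at most two charged pulls. Indeed, two cells of the top level contain all typical values of $\widehat U_k$, and each needs only one record.

If $\delta=\delta_*$, the epoch is unresolved and $\delta=\zeta$. We have $2^m\zeta^2\preceq d$. By (7), the expected number of these rounds is $\preceq2^mN\zeta\preceq Nd/\bar\theta$, and their regret is $\preceq2^mN\zeta^2\preceq Nd$.

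These counts also prove the second assertion of the theorem.

*Step 4: from greedy regret to prediction error.* Let $\theta\ge R^2n^{-1/3}$ and let the epoch be resolved. Let $\mathcal J_k$ be the union of the cells of level $\tau$ within distance $\zeta$ of $\mathcal I_k(\tau)$. This set is fixed at the start of the epoch, and by (7) it has $\preceq N$ cells. With $\widehat f_{k,t}$ the current forecast function, put
$$\psi_{k,t}(u)=2\big(|\widehat f_{k,t}(u)-f_k(u)|+L\zeta\big)\,\mathbb I\{u\in\mathcal J_k\}.$$
This function is determined by the past and is bounded by $CR^2$.

Suppose that a greedy round selects a suboptimal arm. Its regret is at most the sum of the forecast errors of the selected arm and of an optimal arm. Let $k$ be the one of these two with the larger error, and let $l$ be the other. By (5), $\widehat U_k\in\mathcal J_k$ and $\Delta_k\ge-\delta_0$. The regret is therefore at most
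$$\sum_{k\ne l}\psi_{k,t}(\widehat U_k)\,\mathbb I\{\Delta_k\ge-\delta_0,\ |g_k-g_l|\le\psi_{k,t}(\widehat U_k)\}.$$

Given a context with $|(\widehat v_k-v_k)^\top X_t|\le R\eta$, the Laplace densities of $\widehat U_k$ and of $v_k^\top X_t+R\eta Z_k$ differ by a factor of at most $\exp(1)$. We replace the first variable by the second, apply Proposition 4.1 conditionally on $Z_k$, and replace it back. We then apply (6). On $\mathcal G_t$, the conditional expected greedy regret is thus at most
$$\frac{CR}{\theta}\sum_k\mathbb E\big[\psi_{k,t}(\widehat U_k)^2\,\mathbb I\{\pi_t=k\}\mid\text{past}\big]+CR^5n^{-4}.\tag{8}$$
The last term collects the remainder in Proposition 4.1 and the atypical rounds. The bound (8) involves only the prediction error of the arm actually pulled.

*Step 5: the prediction error.* Fix $k$ and a cell $I\subseteq\mathcal J_k$. Put $h=n^{-1/(2\beta+1)}$ and take the smallest $j\ge0$ with $\tau2^{-j}\le h$. Then $2^j\le1+2\tau/h$. On each of the $2^j$ pieces of $I$, let $q$ be the Taylor polynomial of $f_k$ of degree $\lfloor\beta\rfloor$ at the origin of the features. Then $|q-f_k|\le Ch^\beta$. The coefficients of $q$ are $O(R)$, since the Lipschitz and Hölder bounds control the intermediate derivatives.

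Sum over the records of arm $k$ in $I$. Write $\widehat y_t$ for the forecast, $q_t=q(\widehat U_k)$ and $g_t=g_k(X_t)$. Then
$$\sum(\widehat y_t-g_t)^2=\sum(q_t-g_t)^2+\sum\big[(\widehat y_t-Y_t)^2-(q_t-Y_t)^2\big]+2\sum\xi_t(\widehat y_t-q_t).$$
The last sum has mean zero. On the good event, the middle sum is $\preceq1+\tau/h$ by the two prediction bounds of Section 4.2, and each term of the first sum is at most $C(h^{2\beta}+\zeta^2)$. Off the good event, these two sums contribute $\preceq1$ over all cells, by Cauchy–Schwarz and clipping.

By (1), the expected number of records in $I$ is $\preceq2^m\tau$. Also $nh^{2\beta}=1/h$ and $2^m\zeta^2\preceq d$. In a typical round, $\psi_{k,t}(\widehat U_k)\le2|\widehat y_t-g_t|+4L\zeta$. Summing over the $\preceq N$ cells gives
$$\sum_t\mathbb E\big[\psi_{k,t}(\widehat U_k)^2\,\mathbb I\{\pi_t=k\}\,\mathbb I_{\mathcal G_t}\big]\preceq N\big[1+\theta\,(n^{\frac1{2\beta+1}}+d)\big],$$
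where the sum is over the second rounds of the epoch and we used $\tau\le\theta$. By (8), the greedy regret is $\preceq N(\theta^{-1}+n^{1/(2\beta+1)}+d)$. Together with Steps 2 and 3, this proves the theorem. ∎

### A.4. Proof of Theorem 5.2

Put $\vartheta=\theta$ if $\alpha=0$ and $\vartheta=1/2$ if $\alpha=1$. Let $v_1=e_1$, and let $v_2$ be a unit vector with first coordinate $1-\vartheta^2$. Then $\sigma_{\min}(V)=\vartheta$, and the remaining coordinates of $v_2$ have norm between $\vartheta$ and $\sqrt2\,\vartheta$.

Start from the links $f_1(u)=(1+\alpha)u$ and $f_2(u)=u$. The reward difference is $\gamma^\top x$, where $\gamma=(1+\alpha)v_1-v_2$ has norm of order $\vartheta$. Below, $\kappa>0$ is a small constant and $\sigma$ is a uniform random sign vector.

*The nonparametric term.* Take $v_2$ in the span of $e_1,e_2$. Put $h=1/\lceil n^{1/(2\beta+1)}\rceil$ and $\varepsilon=\kappa h^\beta$, so that $\varepsilon\le2\kappa\vartheta$. Let $\varphi$ be smooth with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Add to $f_1$ the function
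$$\varepsilon\sum_{0\le j<1/h}\sigma_j\varphi(u/h-j).$$
For small $\kappa$, the slope changes by at most $1/2$, the Hölder bound holds, and each arm remains optimal with probability at least $1/4$. All these instances lie in $\mathcal P_\alpha(\beta,\theta)$.

Let $E_j=\{x:\varphi(x_1/h-j)=1,\ |\gamma^\top x|\le\varepsilon/2\}$. Given a first coordinate in $[0,1]$, the variable $\gamma^\top X$ is Gaussian with mean $O(\vartheta)$ and standard deviation of order $\vartheta$. Hence $\mathbb P(X\in E_j)\ge ch\varepsilon/\vartheta$. On $E_j$, the sign $\sigma_j$ determines the better arm, which wins by at least $\varepsilon/2$.

Flipping $\sigma_j$ changes the law of the history by Kullback–Leibler divergence at most $Cnh\varepsilon^2\le C\kappa^2$. By Pinsker's inequality, in each round a policy errs on $E_j$ with average probability at least $1/4$. Summing over $j$ and $t$ gives regret at least $cn\varepsilon^2/\vartheta\ge c'n^{1/(2\beta+1)}/\vartheta$.

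*The parametric term.* We may assume $d\ge3$. Keep the linear links and set coordinates $3,\dots,d$ of $v_2$ to $\kappa\sigma_i/\sqrt n$. Choose the second coordinate nonnegative so that $\|v_2\|=1$, which is possible because $\kappa^2d/n\le\vartheta^2$.

The vectors $\gamma_\sigma$ have a common norm. The optimal rules for $\sigma$ and $\sigma'$ disagree with probability proportional to the angle between $\gamma_\sigma$ and $\gamma_{\sigma'}$. This probability is at least $c\vartheta^{-1}\sqrt{H(\sigma,\sigma')/n}$, where $H$ is the Hamming distance.

Given the history, let $q$ be the probability that round $t$ selects the worse arm. Since $\mathbb P(|\gamma^\top X|\le q\|\gamma\|/2)\le q/2$, the conditional regret is at least $c\vartheta q^2$. Let $\widehat\sigma$ index the optimal rule closest in $L^1$ to the policy's current rule. The triangle inequality gives $q^2\ge cH(\widehat\sigma,\sigma)/(n\vartheta^2)$.

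Flipping one sign changes the law of the history by divergence at most $2\kappa^2$. Assouad's lemma [23] therefore gives $\mathbb EH(\widehat\sigma,\sigma)\ge(d-2)/4$. Summing over $t$ gives regret at least $cd/\vartheta$. ∎

### A.5. Proofs for Section 6

**Lemma A.1.** Let $P_0,P_1$ have the same design and standard Gaussian noise. Suppose that they differ only in the mean of arm $k$, by at most $6s$, and only on a set $S$. Suppose that under $P_1$ arm $k$ wins by at least $s/4$ on a set $E\subseteq S$. Let $M$ be the expected number of pulls of arm $k$ in $S$ under $P_0$. If
$$M\le\min\big\{(12s)^{-2},\ n\,\mathbb P(X\in E)/4\big\},$$
then the regret under $P_1$ is at least $ns\,\mathbb P(X\in E)/8$.

*Proof.* The divergence between the two laws of the history is at most $18s^2M\le1/8$, so their total variation distance is at most $1/4$. Since $X_t$ is independent of the past,
$$\sum_tP_1(\pi_t=k\mid X_t\in E)\le\frac{M}{\mathbb P(X\in E)}+\frac n4\le\frac n2.$$
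Each pull of another arm on $E$ costs at least $s/4$. ∎

*Proof of Theorem 6.1.* Take $v_1=e_1$, $v_1^\top v_2=1-\theta^2$, $f_2(u)=u$ and $f_1(u)=u+D(u)$. The reward difference is $D(x_1)+(v_1-v_2)^\top x$.

Put $s=\kappa\varrho^{-1/(2-\alpha)}$ with $\kappa$ small. If the constant $c$ in the hypothesis is small relative to $\kappa$, then $s\ge C\theta\sqrt{\log n}$ for a large $C$. Hence $|(v_1-v_2)^\top X|\le s/4$ except with probability $n^{-2}$.

For $\alpha=1$, let $D(u)=u$ under $P_0$. Under $P_1$, replace $D$ on $[-8s,-s]$ by the piecewise linear function through $(-8s,-8s)$, $(-5s,s)$ and $(-s,-s)$. The slopes of $f_1$ lie in $[1/2,4]$, and Assumption 2.4 holds with constant $16$. Take $S=\{x:-8s\le x_1\le-s\}$. Under $P_0$, a pull of arm 1 in $S$ costs at least $s/2$, outside the exceptional event. Thus $M\le C\varrho/s$.

For $\alpha=0$, let $D(u)=su$ under $P_0$. Arm 1 is then pulled at most $C\varrho/s$ times on average while $x_1\in[-2,-1]$. This interval contains at least $c/s$ disjoint intervals of length $16s$. One of them defines a slab $S$ with $M\le C\varrho$. Under $P_1$, add to $D$ a tent of height $4s$ on that interval. The slopes of $f_1$ remain in $[1/2,4]$.

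In both cases $M\le C\varrho s^{-\alpha}$, and each arm is optimal with probability at least $1/4$. Under $P_1$, arm 1 wins by at least $s/4$ on a set $E\subseteq S$ of probability at least $cs$. Moreover,
$$Ms^2\le C\kappa^{2-\alpha},\qquad\frac{M}{ns}\le C\kappa^{-1-\alpha}\frac{\varrho^{3/(2-\alpha)}}{n}.$$
Both quantities are small if we choose first $\kappa$ and then $c$. Lemma A.1 gives regret at least $cns^2$ under $P_1$. ∎

*Proof of Corollary 6.2.* The upper bound is Theorem 5.1. Theorem 5.2 gives the first two terms of the lower bound, which suffices if $d\ge n^{1/3}$.

Otherwise, let $\varrho\ge1$ be the worst-case regret of $\pi$ on $\mathcal P_1(\beta,\theta)$. This class contains the linear instances of Theorem 6.1. Either $\varrho$ exceeds the upper limit in that theorem, or $cn/\varrho^2\le2An^{1/3}$. In both cases, $\varrho\ge c(A\log n)^{-1/2}\min\{\theta^{-1},n^{1/3}\}$. ∎

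*Proof of Proposition 6.3.* For (i), take $g_1(x)=D(x_1)$ and $g_2\equiv0$ with $v_2=e_2$. Repeat the proof of Theorem 6.1 for $\alpha=1$. The reward difference is now exactly $D(x_1)$, so no restriction on the angle arises.

For (ii) and (iii), put $s=n^{-1/3}$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $\varphi$ as in Section A.4, define for $i=0,1$
$$F_i(u)=u-s+\chi(u)+3is\,\varphi(u+1).$$

- For (ii), let $X$ be uniform on $\{|x_1|\le2,\ |x_2-x_1|\le1\}$. Under $P_i$, take $g_1=F_i(x_1)-1$ and $g_2=x_2$.
- For (iii), let $X\sim\mathcal N(0,I_2)$. Under $P_i$, take $g_1=F_i((x_1+x_2)/2)$, $g_2=x_1$ and $g_3=x_2$.

In both cases the links satisfy Assumption 2.1 for any given $\beta$, and every arm is optimal with probability bounded below. Let $S$ be the set where the argument of $F_i$ is negative. Under $P_0$, arm 1 loses by at least $s$ on $S$. Under $P_1$, it wins by at least $s$ on a subset of $S$ of probability at least $cs$. This subset lies along the edge $x_2-x_1=-1$ in (ii), and along the diagonal in (iii).

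If the regret under $P_0$ is at most $cn^{1/3}$ for a small $c$, then $M\le cn^{2/3}$. Lemma A.1 then gives regret at least $c'ns^2=c'n^{1/3}$ under $P_1$. ∎
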